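# Optimal error exponents for sign recovery in high-dimensional single index models with smooth random designs

Claude

*Autonomous unpublished manuscript*

**Abstract:** Cheng, Zeng and Zhu showed that, under irrepresentable conditions, a local minimizer of their BS-SIM criterion recovers the signs of the index with error probability $o(e^{-n^c})$, $c<2/5$. We ask how small this probability can be made. Let the index have at most $q$ nonzero entries among $p$, each of size at least $b$. We assume independent errors and a random design whose sparse two-dimensional projections have smooth, light-tailed, locally positive densities. The link is unknown, and its increments have a known exact order $\alpha\in(0,1]$. We give an explicit exponent $E_n(b)$, equal to $nb^2$ for smooth links, such that a pairwise version of BS-SIM errs with probability at most $e^{-cE_n(b)}$ whenever $E_n(b)\ge Cq\log(np)$. No irrepresentable condition is needed. For normal errors and $\alpha\ne1/4$, this order is minimax optimal. For normal errors, a known design law and signals that are not too small, we also find the exact constant in the optimal exponent. For standard normal predictors, we weaken the signal requirement by a factor $\sqrt q$. No computational efficiency is claimed.

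**MSC 2020 subject classifications:** Primary 62H12; secondary 62G08, 62C20.

**Keywords and phrases:** Single index model, variable selection, error exponent, B-spline, SICA.

## 1. Introduction

In the single index model, a scalar response $Y$ depends on a predictor $X\in\mathbb R^p$ through

$$Y=f(X^T\theta_0)+\varepsilon, \tag{1}$$

where the link $f$ and the index $\theta_0$ are both unknown. Variable selection amounts to finding the nonzero entries of $\theta_0$ and their signs.

For fixed $p$, the index can be estimated by profile least squares, with kernels [8] or splines [23], and Peng and Huang [18] added a nonconcave penalty. Cheng, Zeng and Zhu [5] combined cubic B-splines with the SICA penalty of Lv and Fan [12] and called the method BS-SIM. Their main result, Theorem 3 in [5], assumes a bounded continuous $f''$ and irrepresentable conditions in the style of [25]. It states that some local minimizer has the correct signs with probability $1-o(e^{-n^c})$, where $c<2/5$. It does not treat growing $p$.

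Several results cover larger dimensions. Estimation and prediction were studied in [1, 19]. For Gaussian designs, Neykov, Lin and Liu [16] and Neykov, Liu and Cai [17] obtained signed support recovery at the optimal sample size $q\log(p-q)$. Tang et al. [21] gave a consistent best subset algorithm. Cui, Guo and Zhang [7] allowed $p$ to grow exponentially, for twice differentiable links and signals much larger than $\sqrt{\log p/n}$. In parametric models, nonconvex penalties are known to remove the irrepresentable condition [11]. To our knowledge, the smallest attainable probability of a selection error in (1) has not been determined.

We study this probability for links whose increments over a distance $s$ have order $s^\alpha$ in truncated mean square. Smooth links have $\alpha=1$, and links with jumps have $\alpha=1/2$. Put $h_n=n^{-1/(2\alpha+1)}$ and, for $0<b\le1$,

$$E_n(b)=\begin{cases} nb^{2\alpha}, & b\ge h_n,\\ n^{3/(2\alpha+1)}b^2, & b<h_n,\ \alpha\ge1/4,\\ n^2b^{4\alpha+1}, & b<h_n,\ \alpha<1/4.\end{cases} \tag{2}$$

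Suppose that $\theta_0$ has at most $q$ nonzero entries, each of size at least $b$. Under the link, design and error conditions (A1)–(A3) below, we prove the following.

1. If $E_n(b)\ge Cq\log(np)$, every global minimizer of a SICA-penalized criterion has the correct signs with probability at least $1-e^{-cE_n(b)}$. For fixed $b$, the error probability is $e^{-cn}$ and $q\log(np)$ may be proportional to $n$.
2. For normal errors and $\alpha\ne1/4$, no method has a worst-case exponent of larger order.
3. For normal errors and a known design law, the optimal exponent is asymptotic to $n$ times a least Chernoff information. This holds when $b$ exceeds $h_n$ by a logarithmic factor and $q\log(p/b)=o(nb^{2\alpha})$. For rough links the formula can fail below $h_n$.
4. For standard normal predictors and $q\log(np)\le cn$, the required signal can be divided by $\sqrt q$. The resulting threshold has the optimal order in the setting of item 2 when $p\ge\max(n^\epsilon,q^{1+\epsilon})$.

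We keep the penalty of [5] but change the loss. Our loss is built on the covariate-matched variance estimator of Müller, Schick and Wefelmeyer [14] and Shen et al. [20]. The change of regime at $\alpha=1/4$ is familiar from [20] and from quadratic functionals [2]. Kernel embeddings of the response have been used for direction estimation, for instance in [24]. That a jump helps to locate a direction is known from change-plane models [13]. Item 3 uses the testing theory of Chernoff, Le Cam and Birgé [6, 10, 3], and item 4 follows the two-stage scheme of Ndaoud and Tsybakov [15].

Section 2 defines the method, Section 3 states its properties, and Section 4 gives examples. All proofs are in the Supplementary Material, which follows the conclusion.

## 2. Methods

### 2.1. Spline weights and regularization

Let $(x_i,y_i)$, $i\le n$, be independent copies of $(X,Y)$. We take $n=2m$, discarding one observation if necessary. For a given $2\le q\le p$, let

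$$\Theta_q=\{\theta\in\mathbb R^p:\ \|\theta\|_2=1,\ \theta_1\ge0,\ \|\theta\|_0\le q\},$$

and assume $\theta_0\in\Theta_q$. Let $\Theta_q(b)$ consist of those $\theta\in\Theta_q$ with $\theta_1>0$ whose nonzero entries are at least $b$ in absolute value.

Put $L(s)=(1-|s|)_+$, so that $K=L*L$ is the centered cubic B-spline. Write $K_h(s)=K(s/h)/h$, and define $L_h$ in the same way. Set

$$k_\theta(x,x')=K_h(\theta^T(x-x')),\qquad \hat\nu_\theta(x)=\frac1m\sum_{i\le m}k_\theta(x,x_i).$$

A pair $i\le m<j$ receives the weight

$$W_{ij}(\theta)=k_\theta(x_j,x_i)\min\{1,R/\hat\nu_\theta(x_j)\}.$$

The cap $R$ prevents a cluster of projected points from dominating the criterion. With $\ell(y)=1-e^{-y^2/2}$, our loss is

$$Q(\theta)=\frac{\sum_{i\le m<j}W_{ij}(\theta)\,\ell(y_i-y_j)}{\sum_{i\le m<j}W_{ij}(\theta)},$$

and $Q(\theta)=1$ if all weights vanish.

The SICA penalty is $\rho_a(u)=(a+1)u/(a+u)$ for $a>0$, and $\rho_0(u)=1\{u\ne0\}$. We define

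$$\hat\theta\in\operatorname*{argmin}_{\theta\in\mathcal N}\Big\{Q(\theta)+\lambda\sum_{j=2}^p\rho_a(|\theta_j|)\Big\},\qquad \mathcal N=\Big\{\theta\in\Theta_q:Q(\theta)\le\inf_{\Theta_q}Q+\lambda\Big\}, \tag{3}$$

and call $\hat\theta$ the pairwise BS-SIM estimator.

### 2.2. Tuning parameter selection

We always take $R=32A^2+2\log n/(mh)$, where $A$ is the constant in (A2). Let

$$h^*(b)=\begin{cases}\max(b,h_n),&\alpha\ge1/4,\\ b,&\alpha<1/4,\end{cases}\qquad g^*(b)=b^2h^*(b)^{2\alpha-2}.$$

For signals of size $b$ we use

$$h=c_0h^*(b),\qquad \lambda=c_1g^*(b),\qquad 0\le a\le n^{-8}, \tag{4}$$

with small constants $c_0,c_1$. Theorem 2(a) describes a wider range of valid choices.

## 3. Theoretical properties

Fix $A\ge2$, $B\ge1$ and $\alpha\in(0,1]$, and put $w(t)=e^{-|t|/A}$. We use three conditions.

**(A1)** The link is Borel, and $\Delta_f(t,s)=\min\{1,(f(t+s)-f(t))^2\}$ satisfies

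$$\int\Delta_f(t,s)w(t)\,dt\le B|s|^{2\alpha}\quad(s\in\mathbb R),\qquad \int_{-1}^1\Delta_f(t,s)\,dt\ge \frac{s^{2\alpha}}B\quad(0<s\le 1/B).$$

**(A2)** Whenever $u,v$ are orthonormal and their supports together have at most $2q$ elements, $(u^TX,v^TX)$ has a $C^1$ density $\nu$. It satisfies $\nu(t,z)+\|\nabla\nu(t,z)\|_2\le Aw(t)w(z)$ everywhere, and $\nu\ge1/A$ on $[-3,3]^2$.

**(A3)** The error is independent of $X$, and $P(|\varepsilon|\le A)\ge3/4$.

The letters $c,C$ denote positive constants that depend only on $A,B,\alpha$ and may change between occurrences.

### 3.1. Estimation consistency

Let $\delta(\theta)=\{1-(\theta^T\theta_0)^2\}^{1/2}$. For $0<h\le1$ and $\gamma\ge1$, define

$$g(\delta)=\delta^2\max(h,\delta)^{2\alpha-2},\qquad \eta=\frac\gamma n+\frac{\gamma}{n^2h^{2\alpha+1}}.$$

The following deviation bound is the first step towards sign recovery.

**Theorem 1.** *Assume (A1)–(A3). There are constants $C_1,C_2$ with the following property. If $\gamma\ge q\log(np)$ and $\lambda\ge C_1(\eta+h^{2\alpha+2})$, then with probability at least $1-e^{-\gamma}$ every $\theta\in\mathcal N$ satisfies $g(\delta(\theta))\le C_2\lambda$.*

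### 3.2. Intuition and notations for selection consistency

Informally, turning the index through an angle $b\le h$ raises the loss by about $b^2h^{2\alpha-2}$. At confidence level $1-e^{-\gamma}$, this rise must exceed $\eta$. The first term of $\eta$ would be present even for a known link. The second appears because only about $n^2h$ pairs receive any weight. Hence the attainable $\gamma$ is about $b^2h^{2\alpha-2}\min(n,n^2h^{2\alpha+1})$.

The maximum of this expression over $h\in[b,1]$ is attained at $h^*(b)$ and equals $E_n(b)$. In particular, if $E_n(b)\ge1$, then at $h=h^*(b)$,

$$\eta\le 2g^*(b)\,\gamma/E_n(b),\qquad h^{2\alpha+2}\le g^*(b). \tag{5}$$

The second inequality says that $h^2\le b$. This is clear when $h=b$, and follows from $b^2h_n^{-3}\ge1$ when $h=h_n$.

The function $E_n$ is continuous, with $E_n(h_n)=1/h_n$, $E_n(1)=n$, and

$$u^{2\alpha}\le E_n(ub)/E_n(b)\le u^2\qquad(1\le u\le1/b). \tag{6}$$

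The function $g$ also satisfies (6). We write $r_n$ for the inverse of $E_n$.

### 3.3. Selection consistency

Our main result is the following.

**Theorem 2.** *Assume (A1)–(A3) and $\theta_0\in\Theta_q(b)$. Let $\mathcal S$ be the event that (3) has a solution and that every solution satisfies $\operatorname{sign}(\hat\theta)=\operatorname{sign}(\theta_0)$. For suitable constants $c_0,c_1$ the following hold.*

*(a) If $\gamma\ge q\log(np)$, $C_1(\eta+h^{2\alpha+2})\le\lambda\le c_1g(b)$ and $0\le a\le n^{-8}$, then $P(\mathcal S)\ge1-e^{-\gamma}$.*

*(b) If $E_n(b)\ge Cq\log(np)$, the choice (4) gives*

$$P(\mathcal S)\ge1-\exp\{-cE_n(b)\}.$$

To discuss optimality, fix a design satisfying (A2) and let $\varepsilon\sim N(0,1)$. Let $\mathcal F_\alpha$ be the class of links that satisfy (A1) and $\int f^2w\le B$. For a nonempty $\mathcal F\subset\mathcal F_\alpha$ and $0<b\le1/2$, put

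$$\mathcal R_n(b,\mathcal F)=\inf_{\hat s}\ \sup_{f\in\mathcal F,\ \theta\in\Theta_q(b)}P_{f,\theta}\{\hat s\ne\operatorname{sign}(\theta)\}.$$

The infimum is over all rules, which may be randomized and may use the law of the design.

**Theorem 3.** *In this setting, let $\alpha\ne1/4$, and let $B$ and $n$ exceed constants depending only on $A,\alpha$.*

*(a) For every $0<b\le1/2$, $\ \mathcal R_n(b,\mathcal F_\alpha)\ge\frac18\exp\{-CE_n(b)\}$.*

*(b) If $p\ge16q$, $q\log(p/q)\le n$ and $b\le c\,r_n(q\log(p/q))/\sqrt q$, then $\mathcal R_n(b,\mathcal F_\alpha)\ge1/2$.*

Under the assumptions of Theorem 3, we therefore have, for every design satisfying (A2),

$$cE_n(b)\le-\log\mathcal R_n(b,\mathcal F_\alpha)\le CE_n(b)\qquad\text{whenever } E_n(b)\ge Cq\log(np).$$

In most of the first regime of (2), the constant can also be found. Define

$$I(b,\mathcal F)=\inf\Big[-\log\mathbb E\exp\Big\{-\tfrac18\big(f(X^T\theta)-\tilde f(X^T\tilde\theta)\big)^2\Big\}\Big],$$

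where the infimum is over $f,\tilde f\in\mathcal F$ and $\theta,\tilde\theta\in\Theta_q(b)$ with different sign vectors.

**Theorem 4.** *Assume (A2) and standard normal errors. Let the design, $p$, $q$, $b\le1/2$ and $\mathcal F\subset\mathcal F_\alpha$ vary with $n$, with $A,B,\alpha$ fixed. Then $I(b,\mathcal F)\ge cb^{2\alpha}$. If*

$$q\log(p/b)+b^{-1}\log^2(1/b)=o(nb^{2\alpha}), \tag{7}$$

*then $\mathcal R_n(b,\mathcal F)=\exp\{-(1+o(1))\,nI(b,\mathcal F)\}$.*

For fixed $b$, condition (7) is just $q\log p=o(n)$. The constant is attained by a rule built from tests, and we do not claim that (3) attains it.

The restriction on $b$ in (7) is sharp up to logarithms for $\mathcal F=\mathcal F_\alpha$, if $\alpha<1$ and Theorem 3 applies. Indeed, if $b/h_n\to0$ and $nb^{2\alpha}\to\infty$, then $E_n(b)=o(nb^{2\alpha})$, so $-\log\mathcal R_n=o(nI)$.

The signal requirements in Theorems 2(b) and 3(b) differ by about $\sqrt q$. For standard normal predictors, a second stage removes this factor.

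**Theorem 5.** *Assume (A1)–(A3), $X\sim N(0,I_p)$ and $\theta_0\in\Theta_q(b)$. Suppose $\gamma_0=q\log(np)\le cn$, and put $r=r_n(\gamma_0)$. If $b\ge Cr/\sqrt q$, there is a rule, not depending on $f$ or the error law, whose probability of a sign error is at most*

$$\exp\{-c\gamma_0\min(1,b^2/r^2)\}.$$

Suppose that Theorems 3 and 5 both apply and that $p\ge\max(n^\epsilon,q^{1+\epsilon})$ for a fixed $\epsilon>0$. Then the smallest signal that permits sign recovery has exact order $r_n(q\log p)/\sqrt q$. For $\alpha=1$ in the setting of Theorem 5, Theorems 2 and 5 give the error bound $e^{-cnb^2}$ as soon as $nb^2\ge C\log(np)$.

## 4. Examples

**Example 1 (designs).** Condition (A2) holds for centered normal predictors whose $2q$-sparse eigenvalues are bounded away from zero and infinity. It still holds after adding an independent vector whose sparse unit projections are uniformly subexponential, as one sees by convolving the densities. Such designs need not satisfy an irrepresentable condition or a linear conditional mean condition.

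**Example 2 (smooth links).** Let $f$ be locally Lipschitz and nonconstant on $[-1,1]$, with $f'$ of polynomial growth. Then (A1) holds with $\alpha=1$ for some $B$. The lower bound follows from $s^{-2}\int_{-1}^1\Delta_f(t,s)\,dt\to\int_{-1}^1f'^2$.

To compare with [5], fix $p$, $\theta_0$ and a link with bounded continuous $f''$. Suppose that the error is independent of $X$, and that $X$ has a positive $C^1$ density near a point $x^*$ with $f'(\theta_0^Tx^*)\ne0$. Retain each observation with a probability given by a smooth bump function that is positive at $x^*$ and compactly supported in that neighborhood. After a translation and a dilation, the retained data satisfy (A1)–(A3) with $q=p$. A fixed fraction of the sample is retained, except with exponentially small probability. Theorem 2 then gives error probability $e^{-cn}$ for large $n$, in place of $o(e^{-n^c})$ with $c<2/5$, without irrepresentable conditions.

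**Example 3 (jumps).** A piecewise Lipschitz link with finitely many jumps, one of them in $(-1,1)$, satisfies (A1) with $\alpha=1/2$. Here $E_n(b)=\min(nb,n^{3/2}b^2)$. In the setting described after Theorem 5, the recovery threshold over $\mathcal F_{1/2}$ has order

$$\max\big\{n^{-3/4}\sqrt{\log p},\ \sqrt q\,(\log p)/n\big\}.$$

Unlike the threshold $\sqrt{\log p/n}$ for smooth links, it depends on the sparsity.

## 5. Conclusion

Under (A1)–(A3), we have bounded the probability of a sign error by $e^{-cE_n(b)}$ when $E_n(b)\ge Cq\log(np)$, and shown that this order is optimal for normal errors and $\alpha\neq1/4$. The results concern a modified loss and a small SICA parameter, and the tuning uses $A,B,\alpha,q$ and $b$. Solving (3) requires a search over supports. We leave open an efficient algorithm, a matching lower bound at $\alpha=1/4$, and the threshold for growing $q$ under general designs.

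## Supplementary Material

### S.1. Preliminaries

In Sections S.1–S.3, $h$ is smaller than a suitable constant. A prime on a random variable denotes an independent copy, and $T=\theta_0^TX$.

Let $\xi\sim N(0,1)$. Regard $\Phi(y)=e^{i\xi y}$ as an element of complex $L^2$ with the real part of the usual inner product. Then $\langle\Phi(y),\Phi(y')\rangle=1-\ell(y-y')$. Let $\varphi$ be the characteristic function of $\varepsilon$, and put

$$F(t)=\mathbb E_\varepsilon\Phi(f(t)+\varepsilon)=e^{i\xi f(t)}\varphi(\xi),\qquad \mu=\mathbb E\ell(\varepsilon-\varepsilon').$$

Since $\|F(t)\|^2=1-\mu$, we have $\mathbb E\{\ell(Y-Y')\mid X,X'\}=\mu+d(T,T')$, where

$$d(t,t')=1-\mu-\langle F(t),F(t')\rangle=\tfrac12\|F(t)-F(t')\|^2. \tag{8}$$

Explicitly, $d(t,t')=\mathbb E_\xi[\{1-\cos(\xi(f(t)-f(t')))\}|\varphi(\xi)|^2]$. By (A3), $|\varphi|\ge\frac34\cos1-\frac14>\frac18$ on $[-1/A,1/A]$. Hence $c\Delta_f(t,s)\le d(t,t+s)\le C\Delta_f(t,s)$, and

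$$\int d(t,t+s)w(t)\,dt\le C|s|^{2\alpha},\qquad \int_{-1}^1d(t,t+s)\,dt\ge cs^{2\alpha}, \tag{9}$$

the second bound holding for $0<s\le1/B$.

Define

$$D(\theta)=\mathbb Ek_\theta(X,X'),\qquad N(\theta)=\mathbb E[d(T,T')k_\theta(X,X')],\qquad Q^*=\mu+N/D.$$

Fix $\theta\in\Theta_q$. All criteria are even in $\theta$, so after a change of sign we may write $\theta=\kappa\theta_0+\delta v$. Here $\delta=\delta(\theta)$, $\kappa=\sqrt{1-\delta^2}$, and $(\theta_0,v)$ is a pair covered by (A2). Let $Z=v^TX$, and let $\nu$ be the density of $(T,Z)$. Abbreviate

$$k=k_\theta-k_{\theta_0},\qquad g=g(\delta),\qquad \bar h=\max(h,\delta),\qquad \Xi=1+|z|+|z'|.$$

Suppose that $\delta\le Mh\le1/2$ for a constant $M\ge1$, and let $\iota=1\{|t-t'|\le4(M+1)h\Xi\}$. Both kernels vanish unless $\iota=1$, and then their arguments differ by at most $C\delta\Xi$. Thus

$$|k|\le C\delta h^{-2}\,\Xi\,\iota. \tag{10}$$

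Integrating first in $t$ with $t'-t$ fixed, and using (9), we get for each fixed $j$

$$\int\Xi^j\,\iota\,d(t,t')\,w(t)\sqrt{w(z)w(z')}\;dt\,dt'\,dz\,dz'\le Ch^{2\alpha+1}. \tag{11}$$

**Lemma 1.**

*(i) $\sup_x\mathbb Ek_\theta(x,X')\le C$, $\ D(\theta)\ge c$, and $\mathbb E[\mathbb E(k\mid X)^2]\le C\delta^2$.*

*(ii) $c\bar h^{2\alpha}\le N(\theta)\le C\bar h^{2\alpha}$.*

*(iii) $\mathbb Ek^2\le Cgh^{-2\alpha-1}$ and $\mathbb E[\mathbb E(\sqrt d\,|k|\mid X)^2]\le Cg$.*

*Proof.* (i) The density $\nu_\theta$ of $\theta^TX$ is at most $2A^2w$, is Lipschitz, and is bounded below on $[-3,3]$. Since $\mathbb Ek_\theta(x,X')=(K_h*\nu_\theta)(\theta^Tx)$, the first two claims follow.

Rotating $y\in\mathbb R^2$ through the angle $\arcsin\delta$ changes $\nu(y)$ by at most $2A\delta\|y\|e^{-\|y\|/A}$. Integrating along lines gives $\|\nu_\theta-\nu_{\theta_0}\|_\infty\le C\delta$. Hence $|\mathbb E(k\mid X)|\le C\delta(1+|T|+|Z|)$, which gives the third claim.

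(ii) Put $s=t'-t$. If $\delta\le1/2$, then for given $z,z'$ the kernel vanishes outside an interval of values of $s$ of length $Ch$, on which $|s|\le C\bar h\Xi$. So (9) gives the upper bound. If $\delta>1/2$, use $N\le2D\le C$.

For the lower bound, recall that $K\ge1/6$ on $[-1,1]$, and restrict to $|t|\le1$. If $\delta\le h$, restrict further to $0<s\le h/2$ and $|z|,|z'|\le1/4$. This gives $ch^{2\alpha}$. If $\delta>h$, restrict to $0<s\le\delta/B$, $|z|\le1$ and $|\delta(z-z')-\kappa s|\le h$. Then $z'$ ranges over an interval of length $2h/\delta$ inside $[-3,3]$. This gives $c\delta^{-1}\int_0^{\delta/B}s^{2\alpha}ds\ge c\delta^{2\alpha}$.

(iii) By Cauchy–Schwarz, $\mathbb E(\sqrt d|k|\mid X)^2\le\mathbb E(|k|\mid X)\,\mathbb E(d|k|\mid X)$. If $\delta>h$, both claims follow from $|k|\le\min(h^{-1},k_\theta+k_{\theta_0})$ together with (i) and (ii).

If $\delta\le h$, then (10) gives $\mathbb Ek^2\le C\delta^2h^{-3}$ and $\mathbb E(|k|\mid X)\le C(\delta/h)(1+|Z|)^2$. By (10) and (11), the second expectation is at most $C(\delta/h)\,\delta h^{-2}h^{2\alpha+1}=Cg$. ∎

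### S.2. Growth of the population criterion

**Lemma 2.** $Q^*(\theta)-Q^*(\theta_0)\ge cg-C\delta h^{2\alpha}$.

*Proof.* Lemma 1 gives $|D(\theta)-D(\theta_0)|\le C\delta$ and $N(\theta_0)\le Ch^{2\alpha}$. So it suffices to prove the bound for $N(\theta)-N(\theta_0)$. By Lemma 1(ii), it holds when $\delta\ge Mh$ for a large constant $M$. Assume that $\delta\le Mh$, and put $s=\delta(z-z')$. We start from

$$N(\theta)-N(\theta_0)=\int d(t,t')\{K_h(\kappa(t-t')+s)-K_h(t-t')\}\,\nu(t,z)\nu(t',z').$$

Replacing $\kappa$ by $1$ changes the kernel by at most $C\delta^2h^{-1}\Xi\iota$. Next replace $\nu(t',z')$ by $\nu(t,z')$. When $\iota=1$ these differ by at most $Ch\Xi w(z')$, and the expression in braces obeys the bound in (10). By (11), each replacement costs at most $C\delta h^{2\alpha}$.

The density factor is now symmetric in $z,z'$. We may therefore replace the braces by

$$\tfrac12\{K_h(t-t'+s)+K_h(t-t'-s)-2K_h(t-t')\}=-\tfrac12\int\psi(t-u)\psi(t'-u)\,du,$$

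where $\psi(y)=L_h(y-s)-L_h(y)$. This identity uses $K_h=L_h*L_h$.

We have $|\psi(y)|\le\delta\Xi h^{-2}1\{|y|\le h+|s|\}$, so $\int|\psi(t-u)\psi(t'-u)|\,du\le C\delta^2h^{-3}\Xi^3\iota$. When $|t-u|\le h+|s|$, (A2) and $\delta\le1/2$ give

$$|\nu(t,z)\nu(t,z')-\nu(u,z)\nu(u,z')|\le Ch\,\Xi\,w(t)\sqrt{w(z)w(z')}.$$

By (11), evaluating the densities at $u$ instead of $t$ costs at most $C\delta^2h^{2\alpha-1}\le C\delta h^{2\alpha}$.

Let $\bar F=L_h*F$. Since $\int\psi=0$, identity (8) gives

$$-\iint d(t,t')\psi(t-u)\psi(t'-u)\,dt\,dt'=\|\bar F(u+s)-\bar F(u)\|^2.$$

Consequently,

$$N(\theta)-N(\theta_0)\ge\frac12\iiint\|\bar F(u+s)-\bar F(u)\|^2\nu(u,z)\nu(u,z')\,du\,dz\,dz'-C\delta h^{2\alpha}. \tag{12}$$

By (9) and Minkowski's inequality, $\|F-\bar F\|_{L^2[-2,2]}\le Ch^\alpha$. The lower bound in (9) then provides a constant $M'\ge M$ such that

$$\|\bar F(\cdot+s')-\bar F\|_{L^2[-1,1]}\ge h^\alpha\qquad(M'h\le s'\le2M'h).$$

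For $0<s\le Mh$, choose an integer $j$ with $js\in[M'h,2M'h]$. Telescoping gives

$$\|\bar F(\cdot+s)-\bar F\|_{L^2[-2,2]}\ge h^\alpha/j\ge csh^{\alpha-1}.$$

Restrict the integral in (12) to $|u|\le2$, $|z|,|z'|\le1$ and $1/2\le z-z'\le1$. It is then at least $c\delta^2h^{2\alpha-2}\ge cg$. ∎

### S.3. Fluctuations of the criterion

We use Talagrand's inequality in the following form [4, Chapter 12]. Let $\Omega$ be the supremum of the centered averages of $m$ i.i.d. observations over a separable class of functions that are bounded by $M$ and have variance at most $\sigma^2$. Then, with probability at least $1-e^{-\gamma}$,

$$\Omega\le2\mathbb E\Omega+C(\sigma\sqrt{\gamma/m}+M\gamma/m).$$

For a single function this is Bernstein's inequality.

Let $P$ denote integration over a new observation $o=(x,y)$. For $\chi=1$ or $\chi(y,y')=\ell(y-y')-\mu$, put

$$S_\theta(o)=\frac1m\sum_{i\le m}\chi(y,y_i)k_\theta(x,x_i),\qquad \bar S_\theta=S_\theta\min(1,R/\hat\nu_\theta).$$

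Let $\hat D(\theta)$ and $\hat N(\theta)$ be the averages of $\bar S_\theta$ over the second half of the sample, for the two choices of $\chi$. Then $Q=\mu+\hat N/\hat D$.

Since $|\chi|\le1$, capping acts on the pair of values of $S_\theta$ as the radial retraction onto $[-R,R]^2$. This map is 2-Lipschitz in the maximum norm.

**Lemma 3.** *Let $\gamma\ge1$ and let $\eta$ be smaller than a suitable constant. For fixed $\theta$, with probability at least $1-Ce^{-\gamma}$, we have $\hat D(\theta)\ge c$ and*

$$|Q(\theta)-Q(\theta_0)-Q^*(\theta)+Q^*(\theta_0)|\le C(\sqrt{g\eta}+\eta).$$

*Proof.* Put $V=g+\mathbb Ek^2/m$. Lemma 1(iii) gives $V\gamma/n\le Cg\eta$. Also $R\gamma/n\le C\eta$, because $R\le C$ if $h\ge n^{-1/2}$, and $\log n\le Ch^{-2\alpha}$ otherwise. Each random bound below fails with probability at most $Ce^{-\gamma}$.

*Step 1: the cost of capping.* Partition the line into intervals of length $4h$. Let $n_l$ count the points $\theta^Tx_i$, $i\le m$, in the $l$th interval, which has probability $\pi_l\le8A^2h$. Put $\Lambda=Rmh/2=16A^2mh+\log n$. The support of a kernel meets at most two intervals, so

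$$P|S_\theta-\bar S_\theta|\le P(\hat\nu_\theta-R)_+\le\frac Cm\sum_l(n_l-\Lambda)_+.$$

Moreover,

$$\mathbb Ee^{(n_l-\Lambda)_+}\le1+e^{-\Lambda}(e^{2m\pi_l}-1)\le1+\pi_l.$$

Multinomial counts are negatively associated [9]. Thus the mean of a product of nonnegative increasing functions of distinct counts is at most the product of their means. It follows that $\mathbb E\exp\sum_l(n_l-\Lambda)_+\le e$, and so $P|S_\theta-\bar S_\theta|\le C\gamma/n$. The same bound holds at $\theta_0$.

*Step 2: the conditional mean.* Let $U=S_\theta-S_{\theta_0}$ and $k_1(o)=\mathbb EU(o)$. By symmetry, $PU=m^{-1}\sum_{i\le m}k_1(x_i,y_i)$. Lemma 1(i) gives $|k_1|\le C$.

We claim that $Pk_1^2\le Cg$. For $\chi=1$ this follows from Lemma 1(i) and $\delta^2\le g$. For the other choice, with $t=\theta_0^Tx$,

$$\mathbb E\{\chi(y,Y')\mid X'\}=\{1-\mu-\langle\Phi(y),F(t)\rangle\}+\langle\Phi(y),F(t)-F(T')\rangle.$$

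The first term is bounded and does not involve $X'$. The second is at most $\sqrt{2d(t,T')}$ in absolute value. The claim follows from Lemma 1(i) and (iii). Bernstein's inequality now gives $|PU-Pk_1|\le C(\sqrt{g\eta}+\eta)$.

*Step 3: the conditional variance.* Put $\varrho^2=C'(V+R\gamma/n)$, and let $\mathcal A=\{\phi:P\phi^2\le\varrho^2,\ |\phi|\le R\}$. For $\phi\in\mathcal A$, the quantity $P(\phi U)$ is an average of $m$ i.i.d. terms. By Lemma 1(i) and Cauchy–Schwarz, these terms are bounded by $CR$ and have second moment at most $C\varrho^2$. Also

$$\mathbb E\sup_{\mathcal A}P\{\phi(U-k_1)\}\le\varrho\sqrt{\mathbb Ek^2/m},\qquad P(\phi k_1)\le C\varrho\sqrt g.$$

For $C'$ large, Talagrand's inequality therefore gives

$$\sup_{\mathcal A}P(\phi U)\le C\big(\varrho\sqrt V+\varrho\sqrt{\gamma/n}+R\gamma/n\big)<\varrho^2.$$

Let $U_R$ be $U$ truncated to $[-R,R]$. If $PU_R^2\ge\varrho^2$, then $\phi=\varrho U_R/(PU_R^2)^{1/2}$ belongs to $\mathcal A$ and has $P(\phi U)\ge\varrho^2$, a contradiction. Hence $PU_R^2<\varrho^2$ for both choices of $\chi$. The retraction is bounded by $R$ and is 2-Lipschitz, so $P(\bar S_\theta-\bar S_{\theta_0})^2\le C\varrho^2$.

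*Step 4: the second half of the sample.* Apply Bernstein's inequality conditionally on the first half. With Steps 1–3, this gives, for $G\in\{N,D\}$,

$$|\hat G(\theta)-\hat G(\theta_0)-G(\theta)+G(\theta_0)|\le C(\sqrt{g\eta}+\eta).$$

Next, $PS_\theta$ is an average of i.i.d. bounded terms with mean $G(\theta)$, and $P\bar S_\theta^2\le R\,P\hat\nu_\theta\le CR$. Step 1 and Bernstein's inequality therefore give $|\hat G-G|\le C\sqrt\eta$ at both $\theta$ and $\theta_0$. In particular, $\hat D\ge c$ at both points. Finally, $|G(\theta)-G(\theta_0)|=|Pk_1|\le C\sqrt g$.

The map $(N,D)\mapsto N/D$ has bounded first and second derivatives on $\{|N|\le C,\ c\le D\le C\}$. The last three bounds thus prove the lemma. ∎

### S.4. Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Put $\bar\eta=\eta+h^{2\alpha+2}$. Since $g\le1$, we may assume that $\bar\eta$ is below a small constant. Then $n$ is large, $h$ is small, $h\ge n^{-2}$ and $q\le\gamma\le n$.

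If $\delta\le h$, then $\delta h^{2\alpha}=\sqrt g\,h^{\alpha+1}$. If $\delta>h$, then $\delta h^{2\alpha}\le\max(h,h^{2\alpha})g$. So Lemma 2 gives $Q^*(\theta)-Q^*(\theta_0)\ge cg-Ch^{2\alpha+2}$.

Take an $n^{-7}$-net of $\Theta_q$ with at most $(3pn^7)^q\le e^{8\gamma}$ points, and apply Lemma 3 at level $12\gamma$ to each point. With probability at least $1-e^{-\gamma}/2$, all net points satisfy $\hat D\ge c$ and

$$Q(\theta)-Q(\theta_0)\ge c\,g(\delta(\theta))-C\bar\eta. \tag{13}$$

By (A2), all entries of all $x_i$ are at most $4An$ in absolute value, except with probability $Cnpe^{-4n}\le e^{-\gamma}/2$. On this event, $\hat N$ and $\hat D$ are Lipschitz on $\Theta_q$ with constant $Cn\sqrt q\,h^{-2}\le Cn^{11/2}$. Hence $\hat D\ge c$ throughout $\Theta_q$, and $Q$ is $n^6$-Lipschitz.

The function $g(\delta(\theta))$ is $2/h$-Lipschitz, and $\bar\eta\ge1/n$. So (13) extends to all of $\Theta_q$. Every $\theta\in\mathcal N$ has $Q(\theta)\le Q(\theta_0)+\lambda$, and the theorem follows. ∎

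*Proof of Theorem 2.* (a) For $c_1$ small, $\bar\eta$ is small. We work on the event of the preceding proof. There $Q$ is continuous, $\mathcal N$ is compact and the penalty is lower semicontinuous, so (3) has a solution. Also $1/n\le\lambda\le g(b)\le b^2h^{-2}$, whence $b\ge n^{-5/2}$.

For $c_1$ small, Theorem 1 and (6) give $\delta(\hat\theta)\le b/3$. Thus $\hat\theta$ is within $b/2$ of $\theta_0$ or of $-\theta_0$. The second case is impossible because $\hat\theta_1\ge0$ and $\theta_{0,1}\ge b$. On the support $S$ of $\theta_0$, the signs are therefore correct and $|\hat\theta_j|\ge b/2$.

It remains to show that $\hat\theta$ vanishes outside $S$. For $C_1$ large, (13) gives $Q(\theta_0)\le\min Q+\lambda/8$, so $\theta_0\in\mathcal N$. We have $1-a/u\le\rho_a(u)\le1$ on $(0,1]$, and $2qa/b\le1/8$. Comparing $\hat\theta$ with $\theta_0$ yields

$$Q(\hat\theta)-\min Q+\lambda\sum_{j\notin S}\rho_a(|\hat\theta_j|)\le\lambda/4. \tag{14}$$

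This settles the case $a=0$.

If $a>0$, then $\rho_a(a)>1/2$, so $|\hat\theta_j|\le a$ outside $S$. On $[0,a]$ we have $\rho_a(u)\ge u/(2a)$. Hence $\tau=\sum_{j\notin S}|\hat\theta_j|\le a/2$. Set these coordinates to zero and increase the unpenalized first coordinate to restore the unit norm. The vector moves by at most $2\tau$, so $Q$ rises by at most $2n^6\tau\le\lambda/2$. By (14), the new vector lies in $\mathcal N$. The penalty term falls by at least $\lambda\tau/(2a)\ge n^7\tau/2$. Minimality forces $\tau=0$.

(b) With $h=c_0h^*(b)$ we have $g(b)\ge g^*(b)$. By (5),

$$\bar\eta\le\{c_0^2+2c_0^{-3}\gamma/E_n(b)\}\,g^*(b).$$

Choose $c_0$ small, then take $\gamma=cE_n(b)$ with $c$ small, and apply (a). ∎

### S.5. Proof of Theorem 3

For $\alpha<1$ and an integer $J\ge2$, let

$$f_J(t)=\sum_{j\ge0:\,2^j\le J}2^{-j\alpha}\cos(2^j\pi t),\qquad \Gamma_J(t)=\sum_{l>J}l^{-\alpha-1/2}(\xi_l\cos l\pi t+\xi_l'\sin l\pi t).$$

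The coefficients $\xi_l,\xi_l'$ are independent standard normal variables, and we take a continuous version of $\Gamma_J$. In this section the constants do not depend on $B$.

**Lemma 4.** *For $B$ large, $f_\infty\in\mathcal F_\alpha$ and $P(f_J+\Gamma_J\notin\mathcal F_\alpha)\le Ce^{-cJ}$.*

*Proof.* Write $f=f_J+\Gamma_J$ and $\nabla_sf=f(\cdot+s)-f$ for $0<s\le1$. Norms are taken over the period $[-1,1]$.

By Parseval's identity, $\|\nabla_sf_J\|_2\le Cs^\alpha$. If $s\ge1/J$, the term with $2^js\in(1/2,1]$ gives $\|\nabla_sf_J\|_2\ge cs^\alpha$. The $L^1$ and $L^2$ norms of trigonometric series with frequencies $2^j$ are equivalent [26, Chapter V, §8]. So the lower bound also holds in $L^1$.

The variable $\nabla_s\Gamma_J(t)$ is centered normal with variance $4\sum_{l>J}l^{-2\alpha-1}\sin^2(l\pi s/2)\le Cs^{2\alpha}$. If $s<1/J$, the terms with $1<ls\le3/2$ show that this variance is at least $cs^{2\alpha}$. For a centered normal $\xi$ and a number $u$, $\mathbb E|u+\xi|\ge\max(|u|,\mathbb E|\xi|)$. Therefore

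$$\mathbb E\|\nabla_sf\|_2\le Cs^\alpha,\qquad \mathbb E\|\nabla_sf\|_1\ge c_2s^\alpha.$$

Put $\tau=\min(\alpha,1-\alpha)$. Since $\min(1,ls)\le(ls)^{\alpha\pm\tau}$, both norms are Lipschitz functions of the normal coefficients, with constant

$$C\max_{l>J}l^{-\alpha-1/2}\min(1,ls)\le Cs^\alpha J^{-1/2}\min\{Js,(Js)^{-1}\}^\tau.$$

A $\sigma$-Lipschitz function of independent standard normal variables deviates from its mean by more than $u$ with probability at most $2e^{-u^2/(2\sigma^2)}$ [4, Chapter 5]. Take $u=c_2s^\alpha/2$. Along any fixed geometric sequence of values of $s$, these probabilities sum to at most $Ce^{-cJ}$.

First use the sequence $2^{-i}$. Binary expansion and subadditivity in $s$ give $\|\nabla_sf\|_2\le Cs^\alpha$ for all $s$. Then use a sequence with ratio close enough to $1$. Together with the bound just proved, it gives $\|\nabla_sf\|_1\ge c_2s^\alpha/4$ for all $s\le1$. For small $s$ it follows that

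$$\int_{-1}^1\min(1,|\nabla_sf|)\ge\|\nabla_sf\|_1-\|\nabla_sf\|_2^2\ge cs^\alpha.$$

Cauchy–Schwarz gives the lower bound in (A1), and periodicity gives the upper bound. Since $f$ has mean zero over a period, $\|f\|_2\le\sup_s\|\nabla_sf\|_2\le C$, so $\int f^2w\le C$. The same deterministic steps apply to $f_\infty$. ∎

**Lemma 5.** *Under the assumptions of Theorem 3, let $0<\beta\le1/2$. There are a prior $\Pi$ on links and a number $\mathcal K\le CE_n(\beta)$ with $\Pi(\mathcal F_\alpha^c)\le e^{-\mathcal K}/8$ and the following property. The mixture laws $\mathbb P_\theta=\int P^n_{f,\theta}\,d\Pi(f)$ satisfy $\mathrm{KL}(\mathbb P_\theta,\mathbb P_{\tilde\theta})\le\mathcal K$ for all $\theta,\tilde\theta\in\Theta_q$ with $\|\theta-\tilde\theta\|_2\le2\beta$.*

*Proof.* First let $\alpha<1$ and $\beta\le\epsilon h_n$, where $\epsilon$ is chosen below. Let $\Pi$ be the law of $f_J+\Gamma_J$ with $J=\lceil1/h_n\rceil$. Given the design, the response vector is normal with mean $m_\theta=(f_J(\theta^Tx_i))_i$ and covariance

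$$\Sigma_\theta=I_n+\big(\varsigma(\theta^T(x_i-x_j))\big)_{ij},\qquad \varsigma(y)=\sum_{l>J}l^{-2\alpha-1}\cos l\pi y.$$

Since $\Sigma_\theta\succeq I_n$, the formula for the symmetrized divergence of two normal laws gives

$$\mathrm{KL}\le\mathbb E\|m_\theta-m_{\tilde\theta}\|_2^2+\tfrac12\mathbb E\|\Sigma_\theta-\Sigma_{\tilde\theta}\|_F^2.$$

The function $f_J$ is $CJ^{1-\alpha}$-Lipschitz. So the first term is at most $CnJ^{2-2\alpha}\beta^2\le Ch_n^{-3}\beta^2$, which is at most $CE_n(\beta)$ by (6).

For the second term, write the two indices as $\kappa u\pm\beta'v$, with $u,v$ orthonormal and $\beta'\le\beta$. The density of $(u^T(X-X'),v^T(X-X'))$ is at most $C\sqrt{w(t)w(z)}$. Integrate in $t$ one period at a time, apply Parseval's identity, and then integrate in $z$. The second term is at most

$$Cn^2\sum_{l>J}l^{-4\alpha-2}\min(1,l\beta)^2\le\begin{cases}Cn^2J^{1-4\alpha}\beta^2,&\alpha>1/4,\\ Cn^2\beta^{4\alpha+1},&\alpha<1/4.\end{cases}$$

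Both bounds are at most $CE_n(\beta)$. We may thus take $\mathcal K=CE_n(\beta)\le C\epsilon^{2\alpha}J$, with $C$ independent of $\epsilon$. For $\epsilon$ small and $n$ large, Lemma 4 gives $\Pi(\mathcal F_\alpha^c)\le e^{-\mathcal K}/8$.

In the remaining cases $n\beta^{2\alpha}\le CE_n(\beta)$. Let $\Pi$ be the point mass at $f_\infty$ if $\alpha<1$, and at $f(t)=t$ if $\alpha=1$. These links lie in $\mathcal F_\alpha$ and are Hölder of order $\alpha$, so $\mathrm{KL}\le Cn\beta^{2\alpha}$. ∎

*Proof of Theorem 3.* The maximal error of a rule is at least its average error under the mixtures minus $\Pi(\mathcal F_\alpha^c)$. We use two standard bounds for $M$ laws with pairwise divergences at most $\mathcal K$ [22, Chapter 2]. The average error is at least $e^{-\mathcal K}/4$ if $M=2$, and at least $1-(\mathcal K+\log2)/\log M$ in general.

For (a), apply Lemma 5 with $\beta=b$ to the indices $e_1$ and $\sqrt{1-b^2}\,e_1+be_2$.

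For (b), let $\beta=c'r_n(q\log(p/q))$, and consider

$$\sqrt{1-\beta^2}\,e_1+\frac\beta{\sqrt{q-1}}\sum_{j\in S}e_j,\qquad S\subset\{2,\dots,p\},\quad |S|=q-1.$$

These indices have distinct sign vectors and lie in $\Theta_q(b)$ if $b\le\beta/\sqrt q$. Their number $M$ satisfies $\log M\ge(q/2)\log(p/q)\ge4\log2$. For $c'$ small, (6) gives $\mathcal K\le(\log M)/8$. The maximal error is therefore at least $1-\frac18-\frac14-\frac18=\frac12$. ∎

### S.6. Proof of Theorem 4

Write $I=I(b,\mathcal F)$, and fix $\epsilon\in(0,1/4)$.

*Lower bound.* Take two admissible regression functions with different sign vectors, and let $\Delta$ be their difference. Given the design, the least average error for testing between them is

$$P\Big\{\xi>\tfrac12\Big(\sum_i\Delta(x_i)^2\Big)^{1/2}\Big\}\ge c_\epsilon\exp\Big\{-\frac{1+\epsilon}8\sum_i\Delta(x_i)^2\Big\},$$

where $\xi\sim N(0,1)$. Averaging over the design and applying Jensen's inequality gives

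$$\mathcal R_n(b,\mathcal F)\ge c_\epsilon e^{-(1+\epsilon)nI}. \tag{15}$$

Hold the design, $p,q,b$ and $\mathcal F$ fixed, and let the sample size grow. Comparing (15) with Theorem 2(b) shows that $I\ge cb^{2\alpha}$. Jensen's inequality and $\int f^2w\le B$ also give $I\le C$.

*Upper bound.* Let $H$ be the Hellinger distance between laws of one observation, normalized so that $1-H^2$ is the affinity. In our model,

$$H^2=1-\mathbb Ee^{-\Delta^2/8}\le\mathbb E\min(1,\Delta^2).$$

Laws with different sign vectors are at distance at least $H_*=(1-e^{-I})^{1/2}\ge cb^\alpha$. We partition the parameter set into cells of much smaller diameter, using a small number $\beta>0$.

Consider a common link and two indices $\kappa u\pm\beta'v$ with $\beta'\le\beta$. Substitute $t_1=\kappa t-\beta'z$, and note that $w(t)w(z)\le w(t_1)\sqrt{w(z)}$. Conditions (A1) and (A2) then give $H\le C\beta^\alpha$.

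Next cut $[-C\log(1/\beta),C\log(1/\beta)]$ into intervals of length $\beta$. On each interval $\mathcal J$, choose $t_{\mathcal J}\in\mathcal J$ so that $\int_{\mathcal J}\min\{1,(f(t)-f(t_{\mathcal J}))^2\}w(t)\,dt$ is at most its average over $t_{\mathcal J}$. By (A1), these integrals sum to at most $2B\beta^{2\alpha}$.

Truncate the values $f(t_{\mathcal J})$ at $\pm1/\beta$ and round them to multiples of $\beta$. Use the value zero outside the intervals. Since $\int1\{|f|>1/\beta\}w\le B\beta^2$, the resulting step function $f_0$ satisfies

$$\int\min\{1,(f-f_0)^2\}\,w\le C\beta^{2\alpha}.$$

There are at most $\exp\{C\beta^{-1}\log^2(1/\beta)\}$ such functions.

Partition $\Theta_q(b)$ into at most $(Cp/\beta)^q$ sets of diameter at most $\beta$, each with a single sign vector. Group the pairs $(f,\theta)$ by this partition and by $f_0$. With $\beta=c_\epsilon b$, each cell has Hellinger diameter at most $\epsilon H_*$. By (7), the number of cells is $e^{o(nI)}$.

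Hellinger balls are convex. So the convex hulls of two cells with different sign vectors are at distance at least $(1-2\epsilon)H_*$. For two dominated convex sets of laws at distance at least $H$, there is a test based on $n$ observations whose two maximal errors are at most $(1-H^2)^n$ [10, Section 16.4]. Since $I\le C$, this bound is here at most $e^{-(1-C\epsilon)nI}$.

Run one such test for each pair of cells with different sign vectors. Report the sign vector of a cell that wins all its tests, and report anything if there is none. If the true cell wins all its tests, the report is correct. Hence $\mathcal R_n\le\exp\{-(1-C\epsilon-o(1))nI\}$. Combine this with (15) and let $\epsilon\downarrow0$. ∎

### S.7. Proof of Theorem 5

For standard normal predictors, Lemmas 1–3 hold for every unit vector. Moreover, $D$ is constant and $N$ depends only on $y=\delta^2$:

$$N(y)=\mathbb E[d\,K_h(\omega)],\qquad \omega=\sqrt{1-y}\,(T-T')+\sqrt y\,(Z-Z').$$

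Differentiating in $y$ and integrating by parts in $Z-Z'\sim N(0,2)$ gives

$$N'(y)=\mathbb E[d\,K_h''(\omega)]-\frac{\mathbb E[d\,(T-T')K_h'(\omega)]}{2\sqrt{1-y}}.$$

The function $K_h''$ is $Ch^{-4}$-Lipschitz, and $|K_h'|\le h^{-2}$. Let $0<y\le\epsilon^2h^2$ with $\epsilon\le1$. By (11), $N'(y)$ differs from the constant $\mathbb E[d\,K_h''(T-T')]$ by at most $C(\epsilon+h^2)h^{2\alpha-2}$. By Lemma 2, the average of $N'$ over this interval is at least $(c-Ch/\epsilon)h^{2\alpha-2}$. Fix $\epsilon$ small. Then, for all small $h$,

$$\frac{dQ^*}{dy}\ge ch^{2\alpha-2}\qquad(0<y\le\epsilon^2h^2). \tag{16}$$

*First stage.* Split the sample into two equal parts, which affects only the constants. Since $\gamma_0/n$ is small, so are $r$ and $h^*(r)$. On the first part, take $h=h^*(r)$, $\lambda=Cg^*(r)$ and any $\tilde\theta\in\mathcal N$. By Theorem 1, (5) and (6), with probability at least $1-e^{-\gamma_0}$,

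$$\|\tilde\theta-\theta_*\|_2\le\beta:=C_3r\qquad\text{for some }\theta_*\in\{\theta_0,-\theta_0\},$$

where $C_3\ge1$. We condition on such a first part. If $|\tilde\theta_j|>\beta$, then $\tilde\theta_j$ has the sign of $\theta_{*,j}$, and we report that sign.

*Second stage.* For every other $j$, let $u$ be $\tilde\theta$ with its $j$th entry set to zero, renormalized. Put $\theta^\pm=\sqrt{1-\beta^2}\,u\pm\beta e_j$. Then $\delta(\theta^\pm)\le4\beta$, $u^T\theta_*\ge1/2$, and

$$\delta(\theta^-)^2-\delta(\theta^+)^2=4\beta\sqrt{1-\beta^2}\,(u^T\theta_*)\,\theta_{*,j}.$$

Compute $Q(\theta^-)-Q(\theta^+)$ on the second part, with $h=4C_3h^*(r)/\epsilon$. The corresponding difference of $Q^*$ is zero if $\theta_{*,j}=0$. Otherwise, by (16), it has the sign of $\theta_{*,j}$ and absolute value at least $\tau:=cg^*(r)b/r$.

Let $\gamma=\gamma_0\min(1,c'b^2/r^2)$. The assumption $b\ge Cr/\sqrt q$ ensures that $\gamma\ge2\log(np)$. We have $g(\delta(\theta^\pm))\le Cg^*(r)$, and (5) gives $\eta\le Cg^*(r)\gamma/\gamma_0$. By Lemma 3, except with probability $Cpe^{-\gamma}$, every computed difference is within $Cg^*(r)\sqrt{\gamma/\gamma_0}$ of its population value. For $c'$ small, this is less than $\tau/2$.

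Thresholding the differences at $\pm\tau/2$ therefore recovers $\operatorname{sign}(\theta_*)$. Multiplying this vector by its first entry gives $\operatorname{sign}(\theta_0)$. The total error probability is at most $e^{-\gamma_0}+Cpe^{-\gamma}\le e^{-\gamma/2}$. ∎
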